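# A Muckenhoupt condition decides parameter choice in unsupervised domain adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a regularization parameter can be chosen without target labels so that it matches the *true* target error of the best choice. We study Tikhonov regularization in a Sobolev space under covariate shift, with a source density bounded above and below. We prove that the balancing principle attains the best expected target error up to a factor proportional to the Muckenhoupt $A_2$ characteristic of the density ratio. The guarantee has no remainder term and no logarithm, needs no smoothness of the labeling function, and uses no importance weights. Conversely, on the rescaled copies of any target distribution, no learner has a factor of smaller order, however large the unlabeled sample is. The balancing principle therefore succeeds under every scale-invariant assumption under which any method succeeds. A bounded density ratio is neither necessary nor sufficient. The same threshold governs the choice among arbitrary trained models, and for classification it moves to the class $A_\infty$.

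## 1 Introduction

*Unsupervised domain adaptation* trains a model on labeled source data and applies it to a target domain of which only inputs are known. The result depends on a regularization parameter. The usual way of choosing this parameter is validation, which needs exactly the labels that are missing.

Two principled substitutes are in use. *Importance weighted validation* [2, 3] reweights the source error by the ratio of target and source density. It needs an estimate of this ratio and control of its large values. The *balancing principle*, brought to domain adaptation by Zellinger et al. [1], only compares the trained models on unlabeled target data.

The problem posed in [1] is to find the parameter with the lowest target error. The guarantee proved there compares with the minimum of an upper bound $D(\alpha)+\overline E(\alpha)$, where $\overline E$ is the least non-decreasing majorant of an unobservable error term $E$. It becomes a statement about the lowest target error under two further assumptions: that $E$ is non-decreasing and that the bound is tight. This leaves open for which shifts these assumptions hold, and whether another rule could do without them.

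In this work, we show that both questions have the same answer. It is Muckenhoupt's condition from harmonic analysis. The density ratio may be unbounded and may have infinite variance. What matters is that, in every region and at every scale, it is rarely much *smaller* than its local average. Table 1 gives examples.

Table 1: Parameter choice with a constant factor, on a target density and its rescaled copies, for a uniform source in dimension $n$.

| Target density | Bounded ratio | Finite variance | Quadratic loss | 0-1 loss |
|:--|:-:|:-:|:-:|:-:|
| $\propto\lvert x\rvert^{-a}$, $n/2\le a<n$ | no | no | possible | possible |
| $2\sin^2(\pi x_1)$ | yes | yes | impossible | possible |
| $2\cdot\mathbb 1[x_1<1/2]$ | yes | yes | impossible | impossible |

## 2 Summary of results

**Notation** Except in Theorem 3, the input space is the torus $\mathbb T^n=\mathbb R^n/\mathbb Z^n$, and functions on it are extended periodically. Cubes are axis-parallel, $|B|$ is the volume, and $\langle g\rangle_B:=|B|^{-1}\int_Bg$. The source distribution $p_S$ has a density with values in $[1/\Lambda,\Lambda]$, where $\Lambda\ge2$. The target distribution $p_T$ has an arbitrary density $\omega$, which thus equals the density ratio up to the factor $\Lambda$.

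We observe $s$ independent source examples $(x_i,y_i)$ and, independently, $t$ target inputs $x'_1,\dots,x'_t$. A label distribution is *admissible* if $|y|\le1$ and $\operatorname{Var}(y\mid x)\ge1/\Lambda$. The labeling function $l(x):=\mathbb E[y\mid x]$ is shared by both domains and is only assumed measurable. We write $\|\cdot\|_T$ for the norm of $L^2(p_T)$ and $\|\cdot\|_{\widehat T}$ for its empirical version. The target error is $\varepsilon_T(f):=\|f-l\|_T^2$.

**Learning setup** Fix an integer $m>n/2$. Let $\mathcal H$ be the Sobolev space with $\|f\|_{\mathcal H}^2:=\int f^2+\int|\nabla^mf|^2$. The models are the Tikhonov (kernel ridge) estimates

$$f_\alpha:=\arg\min_{f\in\mathcal H}\ \frac1s\sum_{i=1}^s(f(x_i)-y_i)^2+\alpha\|f\|_{\mathcal H}^2. \tag{1}$$

Put $h_j:=2^{-j}$ and $\alpha_j:=h_j^{2m}$ for $j=0,\dots,J$, where $J$ is the largest integer with $sh_J^n\ge\log^2s$. The positive constants $c,C,C_0,s_0$ depend only on $n,m,\Lambda$, and $c,C$ may change from line to line.

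**Problem** Find a rule $\widehat f$, based on the two samples, such that

$$\mathbb E\,\varepsilon_T(\widehat f)\le\kappa\inf_{\alpha\in[\alpha_J,1]}\mathbb E\,\varepsilon_T(f_\alpha) \tag{2}$$

for all admissible label distributions and all targets in a class $\mathcal W$. The *optimal factor* $\kappa(\mathcal W)$ is the infimum of all $\kappa$ for which this is possible for every large $s$, with some $t=t(s)$.

**Approach** We measure the shift by the *Muckenhoupt characteristic*

$$A(\omega):=\sup_B\ \langle\omega\rangle_B\,\langle\omega^{-1}\rangle_B, \tag{3}$$

where $B\subset\mathbb R^n$ ranges over the cubes with $\langle\omega\rangle_B>0$. For a uniform source, the product in Eq. (3) equals $1+\chi^2(p_S(\cdot|B)\,\|\,p_T(\cdot|B))$. The variance of importance weights is the divergence in the opposite direction.

Let $\widehat q_j$ be the largest fraction of the target sample in a dyadic cube of side $h_j$. We run Algorithm 1 with $f_j:=f_{\alpha_j}$ and

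$$D_j:=C_0\sqrt{\frac{1+j\,\widehat q_j}{s\,h_j^n}}. \tag{4}$$

Apart from the thresholds, this is the rule of [1].

---

**Algorithm 1:** Balancing principle

**Input:** Models $f_0,\dots,f_J$, from most to least regularized, and thresholds $D_0\le\dots\le D_J$.

Find the smallest $j$ such that $\|f_j-f_k\|_{\widehat T}\le4D_k$ for all $k>j$.

**Return:** $f_{\mathrm{BP}}:=f_j$.

---

**Properties of Algorithm 1**

- It satisfies Eq. (2) with $\kappa=CA(\omega)$, without knowing $\omega$ or $A(\omega)$ (Theorem 1).
- The monotonicity assumption of [1] holds up to a constant, for all labeling functions, exactly when $A(\omega)<\infty$ (Lemma 1).
- On the rescaled copies of $\omega$, no learner has a factor below $(\sqrt{A(\omega)}-1)^2$ (Theorem 2).
- It yields a rule for arbitrary models on arbitrary input spaces, including distance-regularized networks with several parameters (Theorem 3).

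**Related work** The balancing principle is due to Lepskii [4] and was carried to inverse problems and kernel methods in [5, 6]. Guarantees against the true target error are known for weighted aggregation [7, 8], under a bounded ratio that is given or accurately estimated. Unbounded ratios are estimated in [9] under moment and source conditions. Minimax rates under covariate shift are obtained in [10, 11] for smooth labeling functions. The closest weight-free guarantee is for pseudo-labeling [12, 13]. It assumes that the labeling function belongs to the kernel model, and it carries an additive term from the imputation step. We know of no earlier necessary and sufficient condition for Eq. (2).

Several of our tools are classical. The weighted estimate for local averages is Muckenhoupt's [14], and his weights were used for regression with warped wavelets in [15]. Comparing biases through commuting smoothers is an idea of Goldenshluger and Lepski [16]. The locality of splines is known from [17, 18], and we prove the version we need by Agmon's method [19]. Hiding structure below the resolution of the sample goes back to Ben-David and Urner [20], who showed in this way that a bounded ratio does not make adaptation easy.

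## 3 Preliminaries

**Sampling error bounds** Let $W_1,\dots,W_s$ be independent copies of a vector $W$ in a separable Hilbert space. Assume $\|W\|\le b$, $\mathbb E\|W\|^2\le V$, and $\mathbb E\langle W,e\rangle^2\le\sigma^2$ for all unit vectors $e$. Talagrand's inequality [21] gives, with probability at least $1-e^{-u}$,

$$\Big\|\frac1s\sum_iW_i-\mathbb EW\Big\|\le C\Big(\sqrt{V/s}+\sigma\sqrt{u/s}+bu/s\Big). \tag{5}$$

For a fixed bounded function $g$, Bernstein's inequality applied to $g^2$ gives, with probability at least $1-2e^{-u}$,

$$\big|\,\|g\|_{\widehat T}-\|g\|_T\big|\le C\|g\|_\infty\sqrt{u/t}. \tag{6}$$

**Sobolev norms on cubes** For a cube $B$ of side $h$, put $|f|_B^2:=h^{-n}\sum_{k=0}^mh^{2k}\int_B|\nabla^kf|^2$. The embedding, algebra and interpolation inequalities [22], rescaled from the unit cube, state that for $x,z\in B$

$$|f(x)|\le C|f|_B,\qquad|f(x)-f(z)|\le C\Big(\frac{|x-z|}h\Big)^{1/4}|f|_B,\qquad|f^2|_B\le C|f|_B^2, \tag{7}$$

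$$h^n|f|_B^2\le C\int_B\big(f^2+h^{2m}|\nabla^mf|^2\big). \tag{8}$$

**Muckenhoupt weights** For $1<p<\infty$, the class $A_p$ consists of the weights with $A_p(\omega):=\sup_B\langle\omega\rangle_B\langle\omega^{-1/(p-1)}\rangle_B^{p-1}<\infty$. Thus $A_2(\omega)=A(\omega)$. The union of these classes is $A_\infty$. Write $\omega(F):=\int_F\omega$. We use the following facts from [23, Chapter 7].

If $A_p(\omega)\le K$, there are $K',\theta>0$ depending only on $n,p,K$ such that, for all measurable $F\subset B$,

$$K^{-1}\big(|F|/|B|\big)^p\le\omega(F)/\omega(B)\le K'\big(|F|/|B|\big)^\theta. \tag{9}$$

If $\omega>0$ almost everywhere and $\omega(F)/\omega(B)$ is bounded away from zero over all $F\subset B$ with $|F|=|B|/2$, then $\omega\in A_\infty$. Finally, $|x|^a\in A_p$ exactly when $-n<a<n(p-1)$.

## 4 Balancing principle for Muckenhoupt shifts

We first examine the two assumptions of [1], then derive the guarantee, and then show that it cannot be improved. All proofs are in the supplementary material.

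### 4.1 Removing the majorant

Let $K_\alpha g$ minimize $\int(f-g)^2dp_S+\alpha\|f\|_{\mathcal H}^2$. Define

$$E(\alpha):=\|l-K_\alpha l\|_T,\qquad\overline E(\alpha):=\sup_{0<\beta\le\alpha}E(\beta),\qquad v(\alpha)^2:=\frac1{s\,\alpha^{n/(2m)}}.$$

The operator $K_\alpha$ is built from the source, while $E$ is measured on the target. Less regularization can therefore increase $E$.

**Lemma 1.** *For all bounded $l$ and all $\alpha\in(0,1]$,*

$$\overline E(\alpha)\le C\sqrt{A(\omega)}\,E(\alpha).$$

*Conversely, if $\overline E\le\kappa E$ on $(0,1]$ for some finite $\kappa$ and all bounded $l$, then $A(\omega)<\infty$.*

Tightness, in contrast, holds up to constants for every target.

**Lemma 2.** *Let $s\ge s_0$ and $\alpha\in[\alpha_J,1]$. For every target and every admissible label distribution, $\mathbb E\|f_\alpha-K_\alpha l\|_T^2\le Cv(\alpha)^2$ and*

$$c\big(E(\alpha)^2+v(\alpha)^2\big)\le\mathbb E\,\varepsilon_T(f_\alpha)\le C\big(E(\alpha)^2+v(\alpha)^2\big).$$

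### 4.2 Oracle inequality for the true target error

Balancing usually costs a logarithm, and this is unavoidable when the target is a single point [4]. In Eq. (4) the cost appears as $j\widehat q_j$. Muckenhoupt's condition prevents the target from concentrating, so this term is also of order at most $A(\omega)$.

**Theorem 1.** *Let $t\ge s\ge s_0$. For every target density $\omega$ and every admissible label distribution, Algorithm 1 with the thresholds in Eq. (4) satisfies*

$$\mathbb E\,\varepsilon_T(f_{\mathrm{BP}})\le C\,A(\omega)\inf_{\alpha\in[\alpha_J,1]}\mathbb E\,\varepsilon_T(f_\alpha).$$

**Example** Let $n=1$, $l=\frac12\operatorname{sign}$ and $\omega\propto|x|^{-a}$ on $[-\frac12,\frac12]$, with $\frac12\le a<1$. The importance weights have infinite variance. The parameter that is best on the source has target error of order $s^{-(1-a)/2}$. Algorithm 1 attains the polynomially smaller order $s^{-(1-a)/(2-a)}$.

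### 4.3 No rule needs less

Given a target, we allow its local pattern to occur at other scales.

**Definition 1** (Rescaled copies). *Let $B=z+[0,\ell]^n$ be a cube with $\langle\omega\rangle_B>0$. Let $\tau_B:\mathbb T^n\to B$ be the folding map with coordinates $z_k+2\ell\operatorname{dist}(x_k,\mathbb Z)$. The rescaled copies of $\omega$ are the probability densities*

$$\omega_{B,N}(x):=\omega(\tau_B(Nx))/\langle\omega\rangle_B,\qquad N\in\mathbb N.$$

*For a class $\mathcal W$, let $\mathcal S(\mathcal W)$ consist of its members and all their rescaled copies.*

Rescaling does not make a shift more severe in Muckenhoupt's sense. We show in the supplementary material that

$$A_p(\omega_{B,N})\le2^{np}A_p(\omega). \tag{10}$$

**Theorem 2.** *Let $\kappa\ge0$ and let $B$ be a cube with $\langle\omega\rangle_B>0$ and $\langle\omega\rangle_B\langle\omega^{-1}\rangle_B>(1+\sqrt\kappa)^2$. There is $s_1$ such that, for all $s\ge s_1$ and all $t$, every learner violates Eq. (2) for some target $\omega_{B,N}$ and some admissible binary labels. The learner may be randomized, may know $p_S$, $\omega$ and $B$, and may output any function.*

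Theorems 1 and 2, Eq. (10) and the inequality $1+(\sqrt A-1)^2\ge A/2$ give the characterization.

**Corollary 1.** *For every nonempty class $\mathcal W$ of target densities,*

$$\tfrac12\sup_{\omega\in\mathcal W}A(\omega)\ \le\ 1+\kappa(\mathcal S(\mathcal W))\ \le\ C\sup_{\omega\in\mathcal W}A(\omega),$$

*and Algorithm 1 attains the upper bound with $t=s$.*

For instance, by Theorem 2 no rule has a finite factor on the targets $2\sin^2(2\pi Nx_1)$, $N\in\mathbb N$, although these densities are bounded by $2$.

## 5 Arbitrary models and classification

We now drop Eq. (1). Let $g_1,\dots,g_w$ be any models with values in $[-1,1]$, for example the distance-regularized networks of [1] on a grid of several parameters. They need not be ordered. They may depend on the source sample, but the target sample is held out.

**Setup** The input space and the distributions $p_S,p_T$ are arbitrary, and labels lie in $[-1,1]$. Fix nested finite partitions $\mathcal P_0,\dots,\mathcal P_J$, from coarse to fine, with $r$ cells in total. A hierarchical clustering of pretrained features is an example. A cell $B$ is *shared* if it has positive mass in both domains. Let $s_B$ be its number of source examples, and put $u:=\log(6(r+w)/\delta)$.

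**Quadratic loss** Let $A^*\ge1$ satisfy $(\mathbb E_S[g\mid B])^2\le A^*\,\mathbb E_T[g^2\mid B]$ for all bounded $g$ and all shared cells. This is Eq. (3) for cells. It allows target mass outside the support of the source.

Let $f_j$ average the source labels on each cell of $\mathcal P_j$, with value $0$ on empty cells. Let $\sigma_j$ equal $\min\{1,\sqrt{u/s_B}\}$ on $B\in\mathcal P_j$. Run Algorithm 1 with $D_j:=C_0(\|\sigma_j\|_{\widehat T}+\sqrt{u/t})$. Select the model $\widehat g$ closest to $f_{\mathrm{BP}}$ in $\|\cdot\|_{\widehat T}$.

**0-1 loss** Let $y=l(x)$, let $l$ and the models take values $\pm1$, and put $\varepsilon_T^{01}(g):=p_T(g\ne l)$. Use one of the partitions. Let $\gamma>0$ be such that $p_S(F\mid B)\ge\frac14$ implies $p_T(F\mid B)\ge\gamma$ on its shared cells. Let $\widetilde l$ be the majority source label on each cell. Select the model $\widehat g$ that disagrees least with $\widetilde l$ on the target sample. Let $\rho(g)$ be the target mass of the cells on which $g$ is not constant or $s_B<8u$.

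**Theorem 3.** *With absolute constants $C_0$ and $C$, each of the following holds with probability at least $1-\delta$.*

*(a) For the quadratic loss,*

$$\|\widehat g-l\|_T\le C\min_{i,j}\Big[\sqrt{A^*}\,\big(\|g_i-l\|_T+\|g_i-\mathbb E_T[g_i\mid\mathcal P_j]\|_T\big)+D_j\Big].$$

*(b) For the 0-1 loss,*

$$\varepsilon_T^{01}(\widehat g)\le\min_i\Big[(1+2/\gamma)\,\varepsilon_T^{01}(g_i)+2\rho(g_i)\Big]+\sqrt{2u/t}.$$

The additive terms do not involve the labeling function. On the torus, both conditions are sharp. Say that $\omega$ *permits model selection* if there is $\kappa$ with the following property: for every finite list of models, some selection rule has expected target error at most $\kappa$ times the best in the list, plus a term that vanishes as $s,t\to\infty$, uniformly over labeling functions and rescaled copies of $\omega$.

**Corollary 2.** *For the quadratic loss and continuous models, $\omega$ permits model selection if and only if $\omega\in A_2$. For the 0-1 loss and classifiers that are continuous almost everywhere, it does so if and only if $\omega\in A_\infty$.*

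## 6 Conclusion and future work

Parameter choice without target labels fails when the source rewards a model for fitting points that the target hardly visits, and these points cannot be told apart from their neighbors. Muckenhoupt's condition measures this effect. Where it holds, the balancing principle matches the true target error of the best parameter. Where it fails, no rule does so at all scales. Two open directions are a version of Theorem 1 for source densities that vanish, and conditions under which the factor tends to one.

# Supplementary material

## A Locality of Tikhonov regularization

For $\alpha\in(0,1]$, let $h=2^{-j}$ be defined by $h^{2m}\le\alpha<(2h)^{2m}$. In Sections A to C, sums over $B$ and $B'$ run over the half-open dyadic cubes of side $h$ in $\mathbb T^n$. Let $d(B,B')$ be the distance of their centers on the torus, divided by $h$. For a finite signed measure $\nu$, put

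$$|\nu|_B^*:=h^{-n}\sup\Big\{\int_B\varphi\,d\nu:\ |\varphi|_B\le1\Big\}.$$

By Eq. (7), this is at most $Ch^{-n}$ times the total variation of $\nu$ on $B$.

Call a probability measure $\mu$ *regular at scale $h$* if $|\mu-p_S|_B^*\le\eta$ for all $B$. Here $\eta>0$ is a small constant, and $p_S$ itself is regular. For regular $\mu$, Eq. (7) gives

$$\Big|\int_Bf^2\,d\mu-\int_Bf^2\,dp_S\Big|\le C\eta\,h^n|f|_B^2. \tag{11}$$

Put $a(f,\varphi):=\int f\varphi\,d\mu+\alpha\langle f,\varphi\rangle_{\mathcal H}$. By Eqs. (8) and (11), for small $\eta$,

$$c\,h^n\sum_B|f|_B^2\le a(f,f)\le C\,h^n\sum_B|f|_B^2. \tag{12}$$

Hence $a$ is an equivalent inner product on $\mathcal H$ and has a reproducing kernel $G$. The equation $a(f,\varphi)=\int\varphi\,d\nu$ for all $\varphi\in\mathcal H$ has the unique solution $f(x)=\int G(x,z)\,d\nu(z)$. We call it the *solution for $\nu$*. The constants in Eq. (12) and in the next lemma stay valid when $\eta$ is decreased.

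**Lemma 3.** *Let $\mu$ be regular at scale $h$. The solution for $\nu$ satisfies*

$$|f|_B\le C\sum_{B'}e^{-c\,d(B,B')}\,|\nu|_{B'}^*.$$

*Moreover, $|G(x,\cdot)|_B\le Ch^{-n}$ for all $x$ and $B$, and $G(x,z)\ge ch^{-n}$ whenever $|x-z|\le ch$.*

*Proof.* By linearity we may assume that $\nu$ is carried by one cube $B'$. Take the distance to the center of $B'$, divide it by $h$, and mollify at scale $h$. The resulting function $\xi$ satisfies $|\xi-d(B,B')|\le C$ on each $B$, and $|\nabla^k\xi|\le Ch^{-k}$ for $1\le k\le m$.

For $\theta\in(0,1]$ put $g:=e^{\theta\xi}f$ and $\varphi:=e^{\theta\xi}g$. The Leibniz rule gives

$$\nabla^m(e^{\pm\theta\xi}g)=e^{\pm\theta\xi}(\nabla^mg+R_\pm),\qquad|R_\pm|\le C\theta\sum_{k<m}h^{k-m}|\nabla^kg|.$$

Since $f\varphi=g^2$, Eq. (12) yields

$$a(f,\varphi)\ge a(g,g)-C\theta h^n\sum_B|g|_B^2\ge(c-C\theta)\,h^n\sum_B|g|_B^2.$$

On the other hand, $a(f,\varphi)=\int\varphi\,d\nu\le Ch^n|\nu|_{B'}^*|g|_{B'}$. For a small constant $\theta$, it follows that $|g|_B\le C|\nu|_{B'}^*$ for all $B$. The first claim follows from $|f|_B\le Ce^{-\theta d(B,B')}|g|_B$.

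The choice $\nu=\delta_x$ gives the second claim. Next, $G(x,x)=\sup_\varphi\varphi(x)^2/a(\varphi,\varphi)$. Testing with a bump of width $h$ and using Eq. (12) gives $G(x,x)\ge ch^{-n}$. The second claim and the Hölder estimate in Eq. (7) extend this bound to $|x-z|\le ch$. $\square$

## B Monotonicity of the error term

*Proof of Lemma 1.* The function $K_\alpha g$ is the solution for $d\nu=g\,dp_S$ with $\mu=p_S$. Let $B_r\subset\mathbb R^n$ be the cube concentric with $B$ of side $(2r+1)h$. Lemma 3 gives

$$\sup_B|K_\alpha g|\le C\sum_{r\ge0}e^{-cr}(2r+1)^n\langle|g|\rangle_{B_r}. \tag{13}$$

Write $A=A(\omega)$. By the Cauchy–Schwarz inequality,

$$p_T(B)\,\langle|g|\rangle_{B_r}^2\le\omega(B_r)\,\langle\omega^{-1}\rangle_{B_r}\langle g^2\omega\rangle_{B_r}\le A\int_{B_r}g^2\omega.$$

Summed over $B$, the right side equals $A(2r+1)^n\|g\|_T^2$. Minkowski's inequality in Eq. (13) now yields

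$$\|K_\alpha g\|_T\le C\sqrt A\,\|g\|_T. \tag{14}$$

Put $b_\alpha:=l-K_\alpha l$, so that $\alpha\langle K_\alpha l,\varphi\rangle_{\mathcal H}=\int b_\alpha\varphi\,dp_S$. For $\beta\le\alpha$ this shows $K_\alpha l=K_\beta\big(l-(1-\beta/\alpha)b_\alpha\big)$, that is,

$$b_\beta=b_\alpha-(1-\beta/\alpha)\,K_\beta b_\alpha. \tag{15}$$

Eqs. (14) and (15) prove the first claim.

For the converse, let $b$ be bounded. Define $g\in\mathcal H$ by $\langle g,\varphi\rangle_{\mathcal H}=\int b\varphi\,dp_S$ and take $l:=g+b$. Then $b_1=b$. Eq. (15) with $\alpha=1$ gives $\|K_\beta b\|_T\le2(1+\kappa)\|b\|_T$ for all $\beta\le\frac12$.

Let $Q$ be any sufficiently small cube with $p_T(Q)>0$. Choose $\beta=h^{2m}$ with $ch/2<\operatorname{diam}Q\le ch$, where $c$ is from Lemma 3. Take $b:=\mathbb 1_Q/(\omega+\vartheta)$ with $\vartheta>0$. Then $K_\beta b\ge c\langle b\rangle_Q$ on $Q$, while $\|b\|_T^2\le|Q|\langle b\rangle_Q$. Letting $\vartheta\to0$ gives

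$$\langle\omega\rangle_Q\langle\omega^{-1}\rangle_Q\le C(1+\kappa)^2.$$

In particular $\omega>0$ almost everywhere on $Q$, so every small cube overlapping $Q$ also has positive mass. By connectedness, the bound holds on all small cubes. Hence $\omega^{-1}$ is integrable on $\mathbb T^n$, which bounds the product in Eq. (3) on all larger cubes. $\square$

## C Sampling error

Put $v_j:=v(\alpha_j)=(sh_j^n)^{-1/2}$, so that $v_j\le1/\log s$ for $j\le J$. Let $q_j$ be the largest target mass of a dyadic cube of side $h_j$.

Let $\widehat\mu$ be the empirical measure of the source inputs. Let $\mathcal G$ be the event that $\widehat\mu$ is regular at all scales $h_0,\dots,h_J$. For one cube $B$, apply Eq. (5) to $W=h^{-n}\mathbb 1_B(x)\delta_x$ in the dual of the Hilbert space with norm $|\cdot|_B$. Here $b,V,\sigma^2\le Ch^{-n}$. Take $u=c/v_j^2$ with $c$ small, and a union bound over at most $2s$ cubes. For $s\ge s_0$ this gives

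$$\mathbb P(\mathcal G^c)\le2s\,e^{-c\log^2s}.$$

Comparison with $f=0$ in Eq. (1) shows $\alpha\|f_\alpha\|_{\mathcal H}^2\le1$. So $\|f_\alpha\|_\infty^2\le Cs^{2m/n}$ for $\alpha\ge\alpha_J$, and $\mathcal G^c$ contributes at most $C/s$ to each expected squared error below. Lemma 3 shows that $\|K_\alpha l\|_\infty\le C$, and that $\|f_\alpha\|_\infty\le C$ on $\mathcal G$.

*Proof of Lemma 2.* Let $h=h_j$ be the scale of $\alpha$, so that $v(\alpha)$ and $v_j$ are comparable. Put $\bar f:=K_\alpha l$. On $\mathcal G$, with $\mu=\widehat\mu$, the difference $f_\alpha-\bar f$ is the solution for the centered measure

$$\nu=\frac1s\sum_i(y_i-\bar f(x_i))\,\delta_{x_i}-(l-\bar f)\,p_S.$$

Lemma 3 and the Cauchy–Schwarz inequality give

$$\|f_\alpha-\bar f\|_T^2\le C\sum_B\pi_B\,(|\nu|_B^*)^2,\qquad\pi_B:=\sum_{B'}e^{-c\,d(B,B')}p_T(B').$$

Note that $\sum_B\pi_B\le C$ and $\max_B\pi_B\le Cq_j$.

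The sum on the right is the squared norm of a centered average in the direct sum of the dual spaces. Its summand $W$ has one nonzero block, namely $(y-\bar f(x))h^{-n}\sqrt{\pi_B}\,\delta_x$ for the cube $B$ containing $x$. Since $p_S(B)\le\Lambda h^n$, Eq. (5) applies with $b\le Ch^{-n}\sqrt{q_j}$, $V\le Ch^{-n}$ and $\sigma^2\le Cq_jh^{-n}$. With probability at least $1-e^{-u}$,

$$\mathbb 1_{\mathcal G}\,\|f_\alpha-\bar f\|_T\le Cv_j\big(1+\sqrt{q_ju}+\sqrt{q_j}\,u\,v_j\big). \tag{16}$$

Integrating over $u$ gives the first claim, and the upper bound follows.

For the lower bound, condition on source inputs in $\mathcal G$. Then $f_\alpha(x)=\frac1s\sum_iy_iG(x,x_i)$, so its variance is at least $(\Lambda s)^{-1}\int G(x,\cdot)^2d\widehat\mu$. Restrict the integral to the cube containing $x$. By Lemma 3 and Eq. (11), it is at least $(c-C\eta)h^{-n}$. For small $\eta$ we obtain $\mathbb E\,\varepsilon_T(f_\alpha)\ge cv_j^2$. Finally, the triangle inequality gives $E(\alpha)^2\le2\,\mathbb E\,\varepsilon_T(f_\alpha)+Cv_j^2$. $\square$

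**The example in Section 4.2** By Lemma 3, $|1-K_\alpha1|\le C\alpha$. Hence $|l-K_\alpha l|\le C\alpha+Ce^{-cr/h}$ at distance $r$ from the jumps of $l$. By Lemma 3 and Eq. (7), $K_\alpha l$ varies by at most $\frac14$ on $[-ch,ch]$, so $|l-K_\alpha l|\ge\frac14$ on one half of this interval. By Lemma 2, the expected target error has order $h^{1-a}+1/(sh)$, and the expected source error has order $h+1/(sh)$. Minimizing each over $h$ gives the stated orders.

## D Guarantee for the balancing principle

The first step is a form of Lepskii's argument that holds for every realization of the data.

**Lemma 4.** *Let $\bar f_0,\dots,\bar f_J$ be any functions. Put $\overline E_j:=\max_{k\ge j}\|\bar f_k-l\|_T$ and*

$$Z_j:=\|f_j-\bar f_j\|_T+\big|\,\|f_j-l\|_{\widehat T}-\|f_j-l\|_T\big|,\qquad\zeta:=\max_j(Z_j-D_j)_+.$$

*Then $\|f_{\mathrm{BP}}-l\|_T\le2\overline E_j+6D_j+2\zeta$ for every $j$.*

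*Proof.* Both $\|f_k-l\|_T$ and $\|f_k-l\|_{\widehat T}$ are at most $\overline E_k+D_k+\zeta$, and they differ by at most $D_k+\zeta$. Let $i$ be the selected index. If $i\le j$, then

$$\|f_i-l\|_T\le\|f_i-f_j\|_{\widehat T}+\|f_j-l\|_{\widehat T}+D_j+\zeta\le\overline E_j+6D_j+2\zeta.$$

If $i>j$, then the index $i-1$ was rejected. So for some $k\ge i$,

$$4D_k<\|f_{i-1}-f_k\|_{\widehat T}\le2\overline E_j+2D_k+2\zeta.$$

Thus $D_i\le D_k<\overline E_j+\zeta$, and $\|f_i-l\|_T\le2\overline E_j+2\zeta$. $\square$

*Proof of Theorem 1.* Assume $A=A(\omega)<\infty$ and apply Lemma 4 with $\bar f_j:=K_{\alpha_j}l$. We bound $\zeta$ and $D_j$ in turn.

Use Eq. (16) with $u=2nj+u'$. Use Eq. (6) with the same $u$ for $f_j-l$, conditionally on the source sample. Since $\sqrt j\,v_j\le C$ and $nj/t\le v_j^2$, there is a constant $C_1$ such that, for all $u'>0$,

$$\mathbb P\Big(\mathcal G,\ Z_j>C_1v_j\big(\sqrt{1+jq_j}+u'\big)\Big)\le3e^{-2nj-u'}.$$

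Let $\mathcal G'$ be the event that $1+jq_j\le2(1+j\widehat q_j)$ for all $j\le J$. This inequality is automatic if $jq_j\le1$. Otherwise, Chernoff's bound for the heaviest cube shows that it fails with probability at most $e^{-tq_j/8}\le e^{-s/(8J)}$. So the complement of $\mathcal G\cap\mathcal G'$ contributes at most $C/s$ to $\mathbb E\,\varepsilon_T(f_{\mathrm{BP}})$. With $C_0:=\sqrt2\,C_1$,

$$\mathbb E\big[\zeta^2\,\mathbb 1_{\mathcal G\cap\mathcal G'}\big]\le C\sum_jv_j^2e^{-2nj}\le C/s.$$

Next, let $B$ be a dyadic cube and let $F$ be $B$ with one child removed. By the Cauchy–Schwarz inequality,

$$\tfrac14|B|^2\le|F|^2\le p_T(F)\int_B\omega^{-1}\le A\,|B|^2\,p_T(F)/p_T(B).$$

Each child therefore carries at most the fraction $1-1/(4A)$ of the mass of its parent. Hence $q_j\le e^{-j/(4A)}$ and $jq_j\le2A$. The binomial moment generating function gives $\mathbb E\,e^{t\widehat q_j}\le2^{nj}e^{2tq_j}$. By Jensen's inequality, $\mathbb E\,\widehat q_j\le2q_j+nj/t$. Thus $\mathbb E\,D_j^2\le CAv_j^2$.

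Now let $\alpha\in[\alpha_J,1]$ have scale $h_j$. Then $\overline E_j\le\overline E(\alpha)$ and $v_j\le Cv(\alpha)$. Lemmas 4, 1 and 2, in this order, give

$$\mathbb E\,\varepsilon_T(f_{\mathrm{BP}})\le C\big(\overline E(\alpha)^2+Av(\alpha)^2\big)\le CA\big(E(\alpha)^2+v(\alpha)^2\big)\le CA\,\mathbb E\,\varepsilon_T(f_\alpha).\qquad\square$$

## E Lower bound

*Proof of Eq. (10).* The characteristic is invariant under dilations and constant multiples, so take $N=1$. Push the uniform distribution on an interval of length $r$ forward by $x\mapsto2\operatorname{dist}(x,\mathbb Z)$. The result is at most twice the uniform distribution on a subinterval of $[0,1]$ of length $\min\{2r,1\}$. Indeed, for $r\le\frac12$ each point has at most two preimages, and for $r>\frac12$ the interval is covered by $\lceil r\rceil\le2r$ periods.

So for every cube $Q$ there is a cube $Q'\subset B$ with $\langle g\circ\tau_B\rangle_Q\le2^n\langle g\rangle_{Q'}$ for all $g\ge0$. Apply this to $\omega$ and to $\omega^{-1/(p-1)}$. $\square$

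The next lemma says that a finite sample cannot detect a pattern of unknown high frequency.

**Lemma 5.** *Let $\omega^\circ$ be a probability density on $\mathbb T^n$, and let $\psi,g$ satisfy $\|\psi\|_\infty\|g\|_\infty\le1$. Let $\mathbb P_N$ be the law of both samples when the target density is $\omega^\circ(Nx)$ and the labels are $\pm1$ with mean $\psi(x)g(Nx)$. For fixed $s,t,N_0$, the average of $\mathbb P_{N_0+1},\dots,\mathbb P_{N_0+M}$ converges in total variation as $M\to\infty$. In the limit law, the target is uniform and the label mean is $\psi(x)\int g$.*

*Proof.* For every integrable $\Phi$ on a torus, $M^{-1}\sum_N\Phi(Nz)\to\int\Phi$ in $L^1$. For a nonconstant character this follows from orthogonality of the summands. The general case follows by density, since the averaging operators are contractions on $L^1$.

Take as reference measure $p_S$ for the source inputs, fair coins for the labels, and the uniform distribution for the target inputs. The density of $\mathbb P_N$ is

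$$\prod_i\big(1+y_i\psi(x_i)g(Nx_i)\big)\prod_k\omega^\circ(Nx'_k).$$

Expand the first product. Each term is a bounded function that does not depend on $N$, times $\Phi(Nz)$ for an integrable $\Phi$ on $\mathbb T^{n(s+t)}$. Since $p_S$ has a bounded density, the averaged densities converge in $L^1$ to $\prod_i(1+y_i\psi(x_i)\int g)$. $\square$

*Proof of Theorem 2.* Choose $\vartheta>0$ with $a:=\langle\omega\rangle_B\langle(\omega+\vartheta)^{-1}\rangle_B>(1+\sqrt\kappa)^2$. Then choose $\theta>0$ with

$$\sqrt{\kappa\theta}+(1+\sqrt\kappa)\sqrt{1/a+\theta}<1. \tag{17}$$

Put $\omega^\circ:=\omega_{B,1}$ and

$$g:=\frac{(\omega\circ\tau_B+\vartheta)^{-1}}{\langle(\omega+\vartheta)^{-1}\rangle_B}.$$

Then $g$ is bounded, $\int g=1$ and $\int g^2\omega^\circ\le1/a$. Let $\psi(x):=\cos(2\pi kx_1)/(2\|g\|_\infty)$ for an integer $k\ge1$, and put $\epsilon^2:=\int\psi^2$, which does not depend on $k$.

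For the target $\omega_{B,N}$, consider binary labels with mean $\psi$ (task I) or with mean $l_N(x):=\psi(x)g(Nx)$ (task II). Both means are bounded by $\frac12$, so both tasks are admissible.

*In task II, strong regularization is accurate.* For $N>2k$, orthogonality of characters gives

$$\|l_N\|_T^2=\epsilon^2\int g^2\omega^\circ\le\epsilon^2/a.$$

The operator $K_1$ is compact from $L^2$ to the continuous functions. Moreover, $\psi\to0$ weakly as $k\to\infty$, and $l_N\to\psi$ weakly as $N\to\infty$. Choosing first $k$ and then $N_0>2k$, we can therefore make $\|K_1l_N\|_\infty$ as small as we like for all $N>N_0$. By Lemma 2, we then have, for all large $s$ and all $N>N_0$,

$$\mathbb E\,\varepsilon_T(f_{\alpha_0})\le(1/a+\theta)\,\epsilon^2.$$

*In task I, weak regularization is accurate.* With $\mu=p_S$, the function $\psi-K_\alpha\psi$ is the solution for $d\nu=\alpha(1+(2\pi k)^{2m})\psi\,dx$. By Lemma 3 it tends to zero uniformly as $\alpha\to0$. By Lemma 2, $\mathbb E\,\varepsilon_T(f_{\alpha_J})\le\theta\epsilon^2$ for all large $s$, uniformly in $N$. These two steps define $s_1$, independently of $t$.

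*The tasks cannot be distinguished.* Fix $s\ge s_1$ and $t$, and suppose that $\widehat f$ satisfies Eq. (2) in both tasks for all $N>N_0$. Clipping only reduces the error, so assume $|\widehat f|\le1$. Let $x_0'$ be one more target input. Then

$$\mathbb E\big(\widehat f(x_0')-\psi(x_0')\big)^2\le\kappa\theta\epsilon^2\quad\text{in task I},$$

$$\mathbb E\,\widehat f(x_0')^2\le(1+\sqrt\kappa)^2(1/a+\theta)\,\epsilon^2\quad\text{in task II}.$$

Average over $N$ and apply Lemma 5 with $t+1$ target inputs. Since $\int g=1$, both tasks have the same limit law, and $x_0'$ is uniform under it. The integrands are bounded, so both inequalities hold under this law. The triangle inequality gives

$$\epsilon\le\Big(\sqrt{\kappa\theta}+(1+\sqrt\kappa)\sqrt{1/a+\theta}\Big)\,\epsilon,$$

which contradicts Eq. (17). $\square$

## F Arbitrary models

*Proof of Theorem 3.* (a) On $B\in\mathcal P_j$, let $\bar f_j$ equal $\mathbb E_S[l\mid B]$ if $p_S(B)>0$, and $\mathbb E_T[l\mid B]$ otherwise. Cells without target mass play no role.

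For each cell, condition on which examples fall into it and apply Hoeffding's inequality. With probability at least $1-2re^{-u}$, we get $|f_j-\bar f_j|\le2\sigma_j$ for all $j$. Conditionally on the source sample, apply Eq. (6) to all $\sigma_j$, $f_j-l$ and $g_i-l$. The total failure probability is at most $(6r+2w)e^{-u}\le\delta$. On the remaining event, $\zeta=0$ in Lemma 4 if $C_0$ is large enough.

Put $e_j:=\|l-\mathbb E_T[l\mid\mathcal P_j]\|_T$, which is non-increasing in $j$. Applying the definition of $A^*$ to $l-\mathbb E_T[l\mid B]$ on each shared cell gives $\|\bar f_j-l\|_T^2\le(1+A^*)e_j^2$. Hence, by Lemma 4,

$$\|f_{\mathrm{BP}}-l\|_T\le3\sqrt{A^*}\,e_j+6D_j.$$

Since conditional expectation is the best approximation, $e_j\le\|l-g_i\|_T+\|g_i-\mathbb E_T[g_i\mid\mathcal P_j]\|_T$. The choice of $\widehat g$ gives

$$\|\widehat g-l\|_{\widehat T}\le\|g_i-l\|_{\widehat T}+2\|f_{\mathrm{BP}}-l\|_{\widehat T}.$$

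Passing to $\|\cdot\|_T$ costs $C\sqrt{u/t}\le CD_j$. This proves (a).

(b) Consider a cell with $s_B\ge8u$. By Hoeffding's inequality, a label of conditional source probability below $\frac14$ receives at least half of the votes with probability at most $e^{-s_B/8}\le e^{-u}$. Exclude this event for all such cells.

Suppose that $g_i$ is constant on such a cell, that the cell is shared, and that $g_i\ne\widetilde l$ there. Then $p_S(g_i\ne l\mid B)\ge\frac14$, and so $p_T(g_i\ne l\mid B)\ge\gamma$. Summing over cells gives

$$p_T(g_i\ne\widetilde l)\le\varepsilon_T^{01}(g_i)/\gamma+\rho(g_i).$$

By Hoeffding's inequality on the target sample, with probability at least $1-2we^{-u}$ we have $p_T(\widehat g\ne\widetilde l)\le p_T(g_i\ne\widetilde l)+\sqrt{2u/t}$ for all $i$. The claim follows from

$$\varepsilon_T^{01}(\widehat g)\le\varepsilon_T^{01}(g_i)+p_T(g_i\ne\widetilde l)+p_T(\widehat g\ne\widetilde l).\qquad\square$$

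*Proof of Corollary 2.* For sufficiency, apply Theorem 3 to the dyadic partitions, using $\mathcal P_J$ in part (b). Let $J\to\infty$ and $\delta\to0$ slowly enough as $s,t\to\infty$. Each cube has source mass at least $h_J^n/\Lambda$, so all sampling terms vanish, uniformly over targets.

If $\omega\in A_2$, the Cauchy–Schwarz inequality and Eq. (10) allow $A^*=4^n\Lambda^4A(\omega)$ for all rescaled copies. The term $\|g_i-\mathbb E_T[g_i\mid\mathcal P_J]\|_T$ vanishes by uniform continuity.

If $\omega\in A_\infty$, then by Eq. (10) all copies satisfy Eq. (9) with the same constants. Its left side provides a common $\gamma>0$. The volume of the cubes on which $g_i$ is not constant tends to zero, because $g_i$ is continuous almost everywhere. By the right side of Eq. (9), their target mass tends to zero uniformly.

For necessity, first let $\omega\notin A_2$ and let $\kappa$ be given. Take $B$, $a$ and $g$ as in the proof of Theorem 2, but use the constant $\psi\equiv\epsilon:=1/(2\|g\|_\infty)$ and the two models $0$ and $\psi$. The best target error is $0$ in task I and at most $\epsilon^2/a$ in task II. The last step of that proof gives $\epsilon\le(1+\sqrt\kappa)\epsilon/\sqrt a+o(1)$, a contradiction.

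Now let $\omega\notin A_\infty$. For every $\gamma>0$ there are a cube $B$ and a set $F\subset B$ with $|F|=|B|/2$ and $\omega(F)<\gamma\,\omega(B)$. If $\omega>0$ almost everywhere, this is the criterion in Section 3. Otherwise, slide a small cube from a density point of $\{\omega=0\}$ to a density point of its complement, and stop when $\{\omega=0\}$ fills half of it.

Let $g=-1$ on $\tau_B^{-1}(F)$ and $g=1$ elsewhere, so that $\int g=0$. Consider the target $\omega_{B,N}$, the labeling functions $\pm g(Nx)$, and the two constant classifiers. For either sign, the better classifier has error below $\gamma$, and the two errors sum to one. Changing the sign exchanges the two errors. By Lemma 5, both signs have the same limit law. The error of any selection rule, averaged over the sign and over $N$, therefore tends to $\frac12$ for all $s$ and $t$. Hence $\kappa\ge1/(2\gamma)$, and $\gamma$ was arbitrary. $\square$

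## G Discussion of risks and limitations

**Covariate shift** All results assume a shared labeling function, which is otherwise unrestricted. In this generality no rule can succeed on completely disjoint supports, since the target labels are then arbitrary. For that case, the guarantee of [1] relative to a bound remains the appropriate one.

**Scope of the exact order** Theorem 1 concerns Eq. (1) on the torus with a source density bounded above and below, and its constants depend on the dimension. For distance-regularized networks and general distributions we prove only Theorem 3. Its additive terms are small only if the partitions resolve the models.

**Meaning of necessity** Lemma 1 is a statement about each single target. Theorem 2 concerns a target that is known only up to rescaling. A learner who is given the density ratio, or a bound on its smoothness, has additional information and can succeed outside $A_2$.

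**Constants** We have not optimized $C_0$, and we report no experiments.
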